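# When Maximality Equals E-admissibility in Optimization with Evidential Linear Objective

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study optimization problems with a linear objective whose coefficients are described by a belief function with compact rectangular focal sets. Vu, Afifi, Lefèvre and Pichon proved that the maximal, E-admissible and possibly optimal solutions coincide when all variables are binary. We determine how far this theorem extends. For an arbitrary feasible set, we give a necessary and sufficient condition for the three notions to coincide under all such belief functions. Our main result classifies the rational constraint matrices of mixed-integer programs. The notions coincide for all right-hand sides and all such belief functions if and only if no constraint links an integer variable to a continuous one and the integer columns satisfy a finite signing condition. Equivalently, every feasible set is the product of an integrally convex set and a polyhedron. The signing condition is automatic for binary variables. For integer programs in equality form, with varying right-hand sides and bounds, we obtain a classification that can be tested in polynomial time. Finally, checking maximality is coNP-hard even with variables in $\{0,1,2\}$, one uncertain coefficient and an integral linear relaxation.

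*Keywords:* Belief function, Maximality, E-admissibility, Mixed-integer programming, Integral convexity.

## 1. Introduction

Many planning problems ask for a feasible solution that maximizes a linear function whose coefficients are only partly known. A belief function [13] can describe such knowledge by assigning masses to sets of scenarios. The coefficients are then called *evidential*, and a decision criterion is needed to say which solutions are best [2]. We consider two criteria. A solution is *maximal* if no competitor has a larger expected value under every compatible probability. It is *E-admissible* if some compatible probability makes it at least as good as all competitors at once.

A small example shows that the criteria differ. A workshop has three hours available. A unit of product A takes one hour, and a unit of product B takes two. The unit profit of B is 1, while the expected unit profit of A is only known to lie in $[-1,2]$. Consider the plan of making two units of A and nothing else. No other plan is better for every value of the unknown profit. Yet for each value, some other plan is better.

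Vu et al. [14] studied these criteria when the focal sets are Cartesian products of compact sets. They compared them with *possible optimality*, that is, optimality for some vector in the box of expected coefficients, a notion from robust optimization [17]. Their main result [14, Proposition 15] shows that the three notions agree for 0-1 problems. They obtained the same conclusion for convex problems and gave an integer program for which it fails. They left open whether E-admissibility always equals possible optimality, and how to characterize maximality in mixed-integer programming. In later work [15], they treated general capacities through multi-objective optimization and extended the equality of the two criteria for convex problems to that setting. To our knowledge, no necessary and sufficient condition on the feasible set or on the constraint matrix has been given.

Our contributions, under the assumption of [14] on the focal sets, are the following.

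1. We characterize the feasible sets on which the three notions agree for all mass functions (Proposition 2). We also determine how much the assumption on the focal sets can be relaxed (Proposition 3).
2. We characterize the rational matrices $M$ for which the notions agree in the mixed-integer program $Mx\le b$, for all $b$ and all mass functions (Theorem 1). This is our main result. It contains the 0-1 theorem and covers, for instance, integer network flows and integer vertex packing in arbitrary graphs. We give a second classification, testable in polynomial time, for integer programs with equality constraints and varying bounds (Proposition 4).
3. We answer the two questions above. E-admissibility always equals possible optimality (Proposition 1), and maximality is decided by one auxiliary mixed-integer program (Proposition 5). Both facts are elementary. We then show that maximality can be coNP-hard to check even when the deterministic problem reduces to a linear program (Proposition 6).

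Theorem 1 also characterizes the matrices whose sets of integer solutions are integrally convex for every right-hand side. This is an analogue of the theorems of Hoffman and Kruskal [6] and Ghouila-Houri [4] on total unimodularity. The closest results that we know are the midpoint criterion of Murota and Tamura for a single set [10, Theorem 2.1], the description by Kimura et al. [7] of the sets defined by unit inequalities in two variables, and the work of Chervet et al. [1] on totally equimodular matrices. Our use of decompositions without cancellation of signs follows the theory of test sets in integer programming [5].

Sections 2 and 3 give the background. Section 4 treats arbitrary feasible sets, Section 5 treats mixed-integer programs, and Section 6 concludes.

## 2. Optimization problems and integral convexity

For a nonempty set $\mathcal X\subseteq\mathbb R^n$, consider the problem

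$$\max\ c^Tx\quad\text{s.t. }x\in\mathcal X.\tag{LOP}$$

The coefficients may have either sign, so minimization is included.

To define mixed-integer programs, partition $\{1,\dots,n\}$ into a set $I$ of integer variables and a set $J$ of continuous variables. Fix bounds $k_i\in\{1,2,\dots\}\cup\{\infty\}$ and put

$$D=\{x\in\mathbb Z^I\times\mathbb R^J:\ 0\le x_i\le k_i\text{ for all }i\}.$$

A variable $i\in I$ is *binary* if $k_i=1$. For a rational matrix $M$ and a rational vector $b$, the problem is

$$\max\ c^Tx\quad\text{s.t. }x\in\mathcal X_b:=\{x\in D: Mx\le b\}.\tag{MIP}$$

The phrase "for every $b$" always refers to the rational vectors $b$ with $\mathcal X_b\ne\emptyset$. We write $M_r$ for row $r$ of $M$, and $M_I$ for the submatrix formed by the columns in $I$. Absolute values, maxima and inequalities of vectors are componentwise. The unit vectors are $e_i$, and $\operatorname{cone}$ denotes the set of finite nonnegative combinations.

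The *integer neighbourhood* of $p\in\mathbb R^n$ is

$$N(p)=\{z\in\mathbb Z^n:\lfloor p_i\rfloor\le z_i\le\lceil p_i\rceil\text{ for all }i\}.$$

**Definition 1** ([3, 10]). A nonempty set $Y\subseteq\mathbb Z^n$ is *integrally convex* if every $p\in\operatorname{conv}Y$ belongs to $\operatorname{conv}(Y\cap N(p))$.

Every nonempty subset of $\{0,1\}^n$ is integrally convex. A matrix is *totally unimodular* if all its minors are $0$ or $\pm1$. We use three classical facts.

- The convex hull of the integer points of a rational polyhedron is a rational polyhedron [8].
- Any set of columns of a totally unimodular matrix can be given signs $\pm1$ so that the signed sum has entries in $\{0,\pm1\}$ [4].
- For a graph $(V,E)$, the vertices of the polytope $\{x\in[0,1]^V:x_u+x_v\le1\text{ for all }uv\in E\}$ have entries in $\{0,\frac12,1\}$ [11].

## 3. Belief functions and decision criteria

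Knowledge about $c\in\mathbb R^n$ is given by a mass function $m$. Its focal sets $F_1,\dots,F_K$ are nonempty and compact, and their masses are positive and sum to one. A probability measure $P$ is *compatible* with $m$ if $P(A)\ge\sum_{F_r\subseteq A}m(F_r)$ for every Borel set $A$. The infimum of $E_P(c^Td)$ over the compatible measures is

$$\varphi(d)=\sum_{r=1}^K m(F_r)\min_{c\in F_r}c^Td;\tag{1}$$

see [14, Section 3]. The sets of maximal and of E-admissible solutions are

$$Opt_{max}=\{x\in\mathcal X:\varphi(y-x)\le0\text{ for all }y\in\mathcal X\},$$

$$Opt_{adm}=\{x\in\mathcal X:\text{some compatible }P\text{ has }E_P(c)^T(y-x)\le0\text{ for all }y\in\mathcal X\}.$$

Clearly $Opt_{adm}\subseteq Opt_{max}$. Except in Section 4.3, we make the assumption introduced in [14].

**Assumption 1** (RC). Every focal set is a Cartesian product of $n$ compact subsets of $\mathbb R$.

Let $l_i^r$ and $u_i^r$ be the least and greatest values of $c_i$ on $F_r$, and set

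$$\bar l_i=\sum_r m(F_r)l_i^r,\qquad \bar u_i=\sum_r m(F_r)u_i^r,\qquad \mathcal C=\prod_{i=1}^n[\bar l_i,\bar u_i].$$

The set $Opt_{pos}$ of *possibly optimal* solutions consists of those that solve Problem LOP for some $c\in\mathcal C$. Put $\mu=(\bar l+\bar u)/2$ and $w=(\bar u-\bar l)/2$. Under RC, formula (1) becomes

$$\varphi(d)=\min_{c\in\mathcal C}c^Td=\mu^Td-\sum_{i=1}^n w_i|d_i|.\tag{2}$$

**Example 1.** For the workshop, $\mathcal X=\{x\in\mathbb Z^2_{\ge0}:x_1+2x_2\le3\}$. Give mass $\frac12$ to each of $[-2,1]\times\{1\}$ and $[0,3]\times\{1\}$. Then $\mathcal C=[-1,2]\times\{1\}$. The solution $x=(2,0)$ is maximal, since $\varphi(y-x)<0$ for each of the five other solutions $y$. It is not possibly optimal: comparison with $(3,0)$ requires $c_1\le0$, and comparison with $(1,1)$ requires $c_1\ge1$.

## 4. Maximality and E-admissibility: the general case

For $x\in\mathcal X$, write $T_x=\operatorname{cone}(\mathcal X-x)$. Maximality of $x$ means that $\varphi\le0$ on $\mathcal X-x$. We first show that E-admissibility means the same inequality on $T_x$. We then determine when the first property implies the second.

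### 4.1. E-admissibility criterion

The next proposition answers the question in [14, Section 5.4.1]. Its last part is the usual minimax argument for mixtures of acts; compare [16, Section 3.9.5] and [15].

**Proposition 1.** *Under RC, the following are equivalent for every $\mathcal X$ and every $x\in\mathcal X$:*

*(i) $x\in Opt_{adm}$.*

*(ii) $x\in Opt_{pos}$.*

*(iii) $\varphi(d)\le0$ for all $d\in T_x$.*

*Proof.* Applying (1) to $\pm e_i$ shows that every compatible measure has its mean in $\mathcal C$.

Conversely, let $c^o\in\mathcal C$ and write $c_i^o=(1-\theta_i)\bar l_i+\theta_i\bar u_i$ with $\theta_i\in[0,1]$. Let $P_r$ be the measure under which the coordinates are independent, with $c_i=u_i^r$ with probability $\theta_i$ and $c_i=l_i^r$ otherwise. By RC, $P_r$ is supported on $F_r$. Hence $\sum_r m(F_r)P_r$ is compatible with $m$, and its mean is $c^o$. Thus (i) and (ii) are equivalent.

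If $x$ is optimal under $c\in\mathcal C$, then $\varphi(d)\le c^Td\le0$ on $T_x$, which is (iii).

Assume (iii). For every finite nonempty $Y\subseteq\mathcal X$, the minimax theorem gives

$$\min_{c\in\mathcal C}\ \max_{p\in\operatorname{conv}Y}c^T(p-x)=\max_{p\in\operatorname{conv}Y}\varphi(p-x)\le0.$$

So the compact sets $\{c\in\mathcal C:c^T(y-x)\le0\}$, for $y\in\mathcal X$, have the finite intersection property. They therefore have a common point, which proves (ii). □

### 4.2. Conformal feasible sets

**Definition 2.** A vector $g$ *conforms to* $d$ if $g_id_i>0$ whenever $g_i\ne0$. The set $\mathcal X$ is *conformal at* $x\in\mathcal X$ if every $d\in T_x$ is a nonnegative combination of vectors of $\mathcal X-x$ that conform to $d$. It is *conformal* if this holds at each of its points.

Suppose that $d=\sum_j\lambda_jg^j$ with all $\lambda_j>0$. All the $g^j$ conform to $d$ exactly when no two of them have opposite signs in any coordinate. This is equivalent to $\sum_j\lambda_j\|g^j\|_1=\|d\|_1$. Consequently, $\mathcal X$ is conformal at $x$ if and only if every $d\in T_x$ with $\|d\|_1=1$ belongs to

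$$B_x=\operatorname{conv}\Big(\{0\}\cup\Big\{\frac{y-x}{\|y-x\|_1}:y\in\mathcal X,\ y\ne x\Big\}\Big).$$

**Proposition 2.** *For every $\mathcal X$ and every $x\in\mathcal X$, the following are equivalent:*

*(i) For every RC mass function, $x\in Opt_{max}$ iff $x\in Opt_{adm}$.*

*(ii) The same holds for every mass function whose only focal set is a cube $\mu+[-1,1]^n$.*

*(iii) Every $d\in T_x$ with $\|d\|_1=1$ lies in the closure of $B_x$.*

*These statements hold if $\mathcal X$ is conformal at $x$. If $\mathcal X$ is finite or is the feasible set of Problem MIP, they are equivalent to conformality at $x$.*

*Proof.* Clearly (i) implies (ii).

Suppose that (iii) fails for $d$. Separate $d$ strictly from the closure of $B_x$, which contains $0$. After scaling, we get $\mu$ with $\mu^Td>1$ and $\mu^Tv\le1$ for all $v\in B_x$. The focal set $\mu+[-1,1]^n$ gives $\varphi(v)=\mu^Tv-\|v\|_1$. Thus $\varphi\le0$ on $\mathcal X-x$, while $\varphi(d)>0$. By Proposition 1, $x$ is maximal and not E-admissible. Hence (ii) implies (iii).

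Assume (iii), and let $x$ be maximal for an RC mass function. With $W=\max_iw_i$, the function

$$\psi(v)=\varphi(v)+W\|v\|_1=\mu^Tv+\sum_i(W-w_i)|v_i|$$

is convex and continuous. By maximality, $\psi\le W$ at the points that generate $B_x$, and therefore on the closure of $B_x$. So $\varphi(d)\le0$ for every $d\in T_x$ with $\|d\|_1=1$. By homogeneity and Proposition 1, $x$ is E-admissible. This proves (i).

For the last assertions, it suffices to show that $B_x$ is a polytope in the two stated cases. This is clear if $\mathcal X$ is finite. For $\mathcal X=\mathcal X_b$ we use Meyer's decomposition argument [8].

Fix a closed orthant $O$. The set $\mathcal X_b\cap(x+O)$ consists of the points with integer $I$-coordinates in a polyhedron whose recession cone is rational. Write this polyhedron as $Q+\operatorname{cone}\{\rho^1,\dots,\rho^t\}$, where $Q$ is a polytope and the $\rho^j$ are integer vectors. Every $y\in\mathcal X_b\cap(x+O)$ then has the form

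$$y=y'+\sum_jn_j\rho^j,\qquad n_j\in\mathbb Z_{\ge0},$$

where $y'$ is a point of $Q+\sum_j[0,1]\rho^j$ with integer $I$-coordinates. All such points $y'$ form a finite union of polytopes.

Hence $y-x$ is a nonnegative combination of the $\rho^j$ and of the vectors $v-x$, where $v$ runs over the vertices of these polytopes. These finitely many generators all lie in $(\mathcal X_b-x)\cap O$. Since $\|\cdot\|_1$ is linear on $O$, for $y\ne x$ the vector $(y-x)/\|y-x\|_1$ is a convex combination of the normalized nonzero generators. There are finitely many orthants, so $B_x$ is a polytope. □

**Example 2** (Example 1 continued). At $x=(2,0)$, the direction $(0,1)=(1,0)+(-1,1)$ lies in $T_x$. No nonzero vector of $\mathcal X-x$ conforms to it, so $\mathcal X$ is not conformal at $x$.

**Remark 1.** If $Z$ is nonempty and convex, then $Y\times Z$ is conformal if and only if $Y$ is. Indeed, a direction $(d',d'')$ at a point $(y,z)$ splits as $(d',0)+(0,d'')$. Here $d'\in\operatorname{cone}(Y-y)$, and $d''$ is a nonnegative multiple of a single vector of $Z-z$. This proves one implication. For the other, any vector conforming to $(d',0)$ has second part zero.

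The following sufficient condition is close to the duality between integrally convex and separable concave functions in [9].

**Corollary 1.** *Let $\mathcal X=Y\times Z$, where $Y$ is integrally convex and $Z$ is nonempty and convex. Then $\mathcal X$ is conformal, and under RC*

$$Opt_{max}=Opt_{adm}=Opt_{pos}=\{x\in\mathcal X:\varphi(y-x)\le0\text{ for all }y\in\mathcal X\text{ with }\|y-x\|_\infty\le1\}.$$

*Proof.* Let $y\in Y$ and $d\in\operatorname{cone}(Y-y)$. For small $\varepsilon>0$, the point $p=y+\varepsilon d$ lies in $\operatorname{conv}Y$ and $\|\varepsilon d\|_\infty\le1$. So $p$ is a convex combination of points $y'\in Y\cap N(p)$. Each $y'-y$ conforms to $d$ and has entries in $\{0,\pm1\}$.

By Remark 1, $\mathcal X$ is conformal. After shortening the continuous direction, the decompositions use only vectors $g$ with $\|g\|_\infty\le1$. By (2), $\varphi$ is additive over such a decomposition. Thus if $\varphi\le0$ on these short vectors, then $\varphi\le0$ on $T_x$, and Proposition 1 applies. □

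### 4.3. The assumption on the focal sets

Formula (2) and the proof of Proposition 1 use only that $F_r$ contains the corners $\prod_i\{l_i^r,u_i^r\}$. All conclusions drawn from RC in this paper therefore hold under this weaker assumption. No further weakening is possible if the assumption is to survive the addition of a known vector to the coefficients. By a *translate* of $m$, we mean the mass function obtained by adding the same vector to all focal sets.

**Proposition 3.** *Let $m$ have arbitrary compact focal sets. Then $Opt_{max}=Opt_{adm}$ for every translate of $m$ and every three-element set $\mathcal X\subseteq\{0,1\}^n$ if and only if every $F_r$ contains $\prod_i\{l_i^r,u_i^r\}$.*

*Proof.* Sufficiency follows from the observation above and Corollary 1.

For necessity, let $g,h\in\{0,\pm1\}^n$ be nonzero with disjoint supports. Set $x_i=1$ if $g_i+h_i=-1$, and $x_i=0$ otherwise. Then $\mathcal X=\{x,x+g,x+h\}\subseteq\{0,1\}^n$. Choose $t\in\mathbb R^n$ with $t^Tg=-\varphi(g)$ and $t^Th=-\varphi(h)$.

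After translation by $t$, the function (1) becomes $\varphi(d)+t^Td$. So $x$ is maximal, and by hypothesis E-admissible. Adding the two inequalities satisfied by a witnessing measure gives $\varphi(g+h)+t^T(g+h)\le0$, that is,

$$\varphi(g+h)\le\varphi(g)+\varphi(h).$$

By induction, $\varphi(s)\le\sum_i\varphi(s_ie_i)$ for all $s\in\{\pm1\}^n$. On the other hand, for each $r$,

$$\min_{c\in F_r}s^Tc\ \ge\ \sum_i\min_{c\in F_r}s_ic_i.$$

By (1), equality must hold for every $r$. Hence $F_r$ contains the corner that minimizes all the $s_ic_i$ simultaneously. □

## 5. Maximality and E-admissibility: Problem MIP

We now fix $M$ and $D$ and ask when the criteria agree for every $b$ and every RC mass function. By Proposition 2, this happens exactly when every $\mathcal X_b$ is conformal.

A single conformal set need not be integrally convex, as $\{(0,0),(1,2)\}$ shows. We will see that Corollary 1 nevertheless has a converse once $b$ varies, and that a finite test on $M$ decides the question.

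### 5.1. Conditions on the constraint matrix

Call a row of $M$ *mixed* if it has a nonzero entry in $I$ and a nonzero entry in $J$.

**Lemma 1.** *If every $\mathcal X_b$ is conformal, then $M$ has no mixed row.*

*Proof.* Suppose that $M_r=a^T$ has $a_i\neq0$ and $a_j\ne0$, with $i\in I$ and $j\in J$. Let $\sigma$ and $\tau$ be the signs of $a_i$ and $a_j$. Choose a rational $\varepsilon\in(0,\frac12]$ with $\varepsilon|a_j|<|a_i|$. The points

$$x=\tfrac{1-\sigma}{2}e_i+\tfrac12e_j,\qquad y=x+\sigma e_i-\varepsilon\tau e_j,\qquad z=x+\varepsilon\tau e_j$$

belong to $D$. They are feasible for $b=\max(Mx,My,Mz)$, and $b_r<a^Tx+|a_i|$.

We have $\sigma e_i=(y-x)+(z-x)\in T_x$. By conformality, $x+t\sigma e_i\in\mathcal X_b$ for some $t>0$, and $t$ is an integer because $i\in I$. This point violates row $r$, a contradiction. □

**Definition 3.** For $d\in\mathbb Z^I$, let

$$S(d)=\{s\in\{0,\pm1\}^I:\ s\equiv d\ (\mathrm{mod}\ 2),\ \ M_Is\le|M_Id|\}.$$

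The pair $(M,D)$ satisfies the *signing condition* if $0\in\operatorname{conv}S(d)$ for every $d\in\mathbb Z^I$ with $|d_i|\le\min(2,k_i)$ for all $i\in I$.

An element of $S(d)$ is a choice of signs for the odd coordinates of $d$. The condition involves at most $5^{|I|}$ linear feasibility problems and does not refer to $b$ or $m$. It has the following geometric meaning.

**Lemma 2.** *Let $J=\emptyset$. The signing condition holds if and only if, for every $b$,*

$$\frac{y+z}2\in\operatorname{conv}\Big(\mathcal X_b\cap N\Big(\frac{y+z}2\Big)\Big)\quad\text{for all }y,z\in\mathcal X_b\text{ with }\|y-z\|_\infty\le2.\tag{3}$$

*Proof.* The vectors $d$ in the signing condition are exactly the differences $y-z$ with $y,z\in D$ and $\|y-z\|_\infty\le2$. For such a pair, put $p=(y+z)/2$ and

$$b^0=\max(My,Mz)=Mp+\tfrac12|Md|.$$

Since $N(p)\subseteq D$, the map $s\mapsto p+s/2$ is a bijection from $S(d)$ onto $\mathcal X_{b^0}\cap N(p)$. So $0\in\operatorname{conv}S(d)$ is equivalent to the inclusion in (3) for this pair and $b=b^0$. Every $b$ with $y,z\in\mathcal X_b$ satisfies $b\ge b^0$, so the inclusion for $b^0$ implies the one for $b$. □

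### 5.2. From conformality to integral convexity

The next proof relaxes $b$ until a chosen infeasible point becomes feasible, and then applies conformality at that point.

**Lemma 3.** *Let $J=\emptyset$. If every $\mathcal X_b$ is conformal, then every $\mathcal X_b$ is integrally convex.*

*Proof.* After scaling the rows and rounding $b$ down, we may assume that $M$ and $b$ are integral. For $p\in\operatorname{conv}\mathcal X_b$, let

$$H(p)=\{v\in\mathbb R^n:v_i=p_i\text{ whenever }p_i\in\mathbb Z\}.$$

If $b'\ge b$ and $x\in\mathcal X_{b'}\cap H(p)$, then conformality of $\mathcal X_{b'}$ at $x$ gives

$$p-x\in\operatorname{cone}\big((\mathcal X_{b'}\cap H(p))-x\big),\tag{4}$$

because a vector conforming to $p-x$ vanishes wherever $p-x$ does.

*Step 1: $\mathcal X_b\cap H(p)$ is nonempty.* The set $D\cap H(p)$ contains $\lfloor p\rfloor$. Choose $x$ in this set to minimize the nonnegative integer

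$$\nu(x)=\sum_r\max(M_rx-b_r,0).$$

Suppose that $M_rx>b_r$ for some $r$, and put $b'=\max(b,Mx)$. Since $M_r(p-x)<0$, formula (4) gives $y\in\mathcal X_{b'}\cap H(p)$ with $M_ry<M_rx$. The point $y$ violates row $r$ by less than $x$ does. Since $My\le b'$, it violates no row by more than $x$ does. So $\nu(y)<\nu(x)$, a contradiction. Hence $x\in\mathcal X_b$.

*Step 2: $p\in\operatorname{conv}(\mathcal X_b\cap H(p))$.* This convex hull is a nonempty rational polyhedron. If it does not contain $p$, some integer vector $a$ satisfies

$$a^Tp>\sup\{a^Ty:y\in\mathcal X_b\cap H(p)\}.$$

The values $a^Ty$ are integers, so the supremum is attained at some $x$. Formula (4) with $b'=b$ then gives $a^T(p-x)\le0$, a contradiction.

*Step 3: $p\in\operatorname{conv}(\mathcal X_b\cap N(p))$.* The point $p$ lies in the polytope

$$Q=\operatorname{conv}\mathcal X_b\ \cap\ \prod_i[\lfloor p_i\rfloor,\lceil p_i\rceil].$$

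Let $q$ be a vertex of $Q$, and suppose that $q\notin\mathcal X_b$. By Step 2 applied to $q$, it is the midpoint of a nondegenerate segment in $\operatorname{conv}\mathcal X_b\cap H(q)$. Only the noninteger coordinates of $q$ vary along this segment, and each of these lies strictly between $\lfloor p_i\rfloor$ and $\lceil p_i\rceil$. A short part of the segment around $q$ therefore lies in $Q$, which is impossible for a vertex. So all vertices of $Q$ belong to $\mathcal X_b\cap N(p)$. □

### 5.3. From the signing condition to conformality

Murota and Tamura [10, Theorem 2.1] showed that a set is integrally convex if the midpoint inclusion in (3) holds for pairs at every distance. For a single set, distance at most two is not enough, as $\{0,3\}\subseteq\mathbb Z$ shows. We obtain the missing global information from the other right-hand sides. Step 4 below adapts the exchange argument in their proof.

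**Lemma 4.** *Let $J=\emptyset$. If the signing condition holds, then every $\mathcal X_b$ is conformal.*

*Proof.* By Lemma 2, property (3) holds for every $b$. Call a sequence $x^0,\dots,x^\ell$ in $D$ a *walk* if $\|x^{t+1}-x^t\|_\infty\le1$ for all $t$.

*Step 1: given a walk in $\mathcal X_b$ and $a\in\mathbb R^n$, there is a walk in $\mathcal X_b$ with the same ends along which $t\mapsto a^Tx^t$ is convex.* Among the finitely many walks in $\mathcal X_b$ with the given ends and length, choose one that minimizes $\sum_ta^Tx^t$.

Let $0<t<\ell$ and $p=(x^{t-1}+x^{t+1})/2$. By (3), some $x'\in\mathcal X_b\cap N(p)$ satisfies $a^Tx'\le a^Tp$. Since $\|x^{t+1}-x^{t-1}\|_\infty\le2$, every point of $N(p)$ is within distance one of both $x^{t-1}$ and $x^{t+1}$. So $x'$ can replace $x^t$ in the walk. Minimality gives $a^Tx^t\le a^Tx'\le a^Tp$, which is convexity.

*Step 2: any $x,y\in\mathcal X_b$ are joined by a walk in $\mathcal X_b$.* They are joined by a walk in $D$, and this walk lies in $\mathcal X_{b'}$ for some $b'\ge b$. Apply Step 1 in $\mathcal X_{b'}$ with $a^T=M_r$. Along the new walk, convexity gives

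$$M_rx^t\le\max(M_rx,M_ry)\le b_r.$$

We can therefore lower $b'_r$ to $b_r$ and still have a walk in $\mathcal X_{b'}$. Doing this for each row in turn proves the claim.

Now fix $x\in\mathcal X_b$ and put $V=(\mathcal X_b-x)\cap\{0,\pm1\}^n$.

*Step 3: $T_x=\operatorname{cone}V$.* Let $a$ satisfy $a^Tg\ge0$ for all $g\in V$, and let $y\in\mathcal X_b\setminus\{x\}$. By Steps 1 and 2, there is a walk from $x$ to $y$ in $\mathcal X_b$ along which $a^Tx^t$ is convex. The first step lies in $V$, so the first increment of $a^Tx^t$ is nonnegative. By convexity, so are all later increments. Hence $a^T(y-x)\ge0$. Farkas' lemma now gives $y-x\in\operatorname{cone}V$.

*Step 4: $\mathcal X_b$ is conformal at $x$.* Let $d\in T_x$. By Step 3, and since $0\in V$, we may scale $d$ so that $d\in\operatorname{conv}V$. Among the convex combinations $d=\sum_{g\in V}\lambda_gg$, choose one that minimizes $\sum_g\lambda_g\|g\|_1$.

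Suppose that two vectors $g,h$ of positive weight have opposite signs in some coordinate. Put $q=(g+h)/2$. By (3) applied to $x+g$ and $x+h$, the vector $q$ is a convex combination of elements of $V\cap N(q)$. The function $\|\cdot\|_1$ is affine on $\operatorname{conv}N(q)$, so the mean norm in this combination is

$$\|q\|_1<\tfrac12(\|g\|_1+\|h\|_1).$$

Moving equal small weights from $g$ and $h$ to this combination preserves $d$ and lowers the objective, a contradiction. Hence all vectors of positive weight conform to $d$. □

### 5.4. The classification

We can now prove the main result.

**Theorem 1.** *For a rational matrix $M$ and a domain $D$ as in Section 2, the following are equivalent:*

*(i) For every $b$ and every RC mass function, Problem MIP satisfies $Opt_{max}=Opt_{adm}=Opt_{pos}$.*

*(ii) For every $b$, the set $\mathcal X_b$ is the product of an integrally convex subset of $\mathbb Z^I$ and a polyhedron in $\mathbb R^J$.*

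*(iii) $M$ has no mixed row, and $(M,D)$ satisfies the signing condition.*

*If they hold, then under RC a feasible $x$ is E-admissible as soon as $\varphi(y-x)\le0$ for all feasible $y$ with $\|y-x\|_\infty\le1$. If they fail, then $Opt_{max}\ne Opt_{adm}$ for some $b$ and some mass function whose only focal set is a cube.*

*Proof.* By Propositions 1 and 2, statement (i) says that every $\mathcal X_b$ is conformal. By Corollary 1, (ii) implies (i). In view of Lemma 1, each of the three statements therefore excludes mixed rows, and we may assume that there are none.

Then $\mathcal X_b=Y\times Z$, where $Y\subseteq\mathbb Z^I$ is defined by the rows that vanish on $J$, and the polyhedron $Z\subseteq\mathbb R^J$ is defined by the other rows. The right-hand sides of the two groups vary independently, and $Z$ is nonempty when its right-hand side is zero. The rows defining $Z$ vanish on $I$, so they do not affect the signing condition. By Remark 1, it suffices to treat the case $J=\emptyset$.

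In this case (i) implies (ii) by Lemma 3. Statement (ii) implies (3), and hence (iii) by Lemma 2. Finally, (iii) implies (i) by Lemma 4. The last two assertions follow from Corollary 1 and Proposition 2. □

**Corollary 2.** *Let $J=\emptyset$. The statements of Theorem 1 hold in each of the following cases:*

*(a) Every row either involves only binary variables or has the form $\pm e_i^T\pm e_j^T$ with $i\ne j$.*

*(b) $M$ is totally unimodular.*

*They fail if some row $a^T$ has $0<|a_i|<|a_j|$, where variable $i$ is not binary.*

*Proof.* For (a) and (b), it suffices to find, for each $d$ in the signing condition, a vector $s\in\{0,\pm1\}^n$ with $s\equiv d\pmod 2$ and $|Ms|\le|Md|$. Then both $s$ and $-s$ lie in $S(d)$.

In case (a), put $s_i=d_i$ if $|d_i|=1$, and $s_i=0$ otherwise. A row on binary variables takes the same value at $s$ and at $d$. So does a row $\pm e_i^T\pm e_j^T$ when $d_i$ and $d_j$ are both odd. If exactly one of them is odd, the row takes the value $\pm1$ at $s$ and an odd value at $d$. If both are even, it vanishes at $s$.

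In case (b), Ghouila-Houri's theorem gives signs on the odd coordinates of $d$ such that $Ms$ has entries in $\{0,\pm1\}$. Since $Ms\equiv Md\pmod2$, we get $|Ms|\le|Md|$.

For the last claim, take $d=2\operatorname{sign}(a_i)e_i-\operatorname{sign}(a_j)e_j$. The signing condition requires both $e_j$ and $-e_j$ to lie in $S(d)$. This gives $|a_j|\le\big|2|a_i|-|a_j|\big|$, which is false. □

Every nonempty subset of $\{0,1\}^n$ is defined by linear inequalities on binary variables. So case (a) contains the equality of the three solution sets in [14, Proposition 15]. It also allows general integer variables, linked to each other and to the binary variables by constraints $\pm x_i\pm x_j\le\beta$. For systems made only of the latter constraints, integral convexity was known; see [7]. Case (b) covers integer flows and transportation problems with arbitrary capacities.

**Example 3** (Integer knapsack). Consider one constraint with positive rational weights, with all variables integer and all $k_i\ge2$. By Corollary 2, the criteria agree for all capacities and all RC mass functions if and only if the weights are equal. With binary variables, they agree for arbitrary weights.

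**Remark 2.** A matrix is *totally equimodular* if, for each linearly independent set of its rows, the nonzero maximal minors have the same absolute value [1]. This generalization of total unimodularity does not suffice in Theorem 1. Let $I=\{1,2,3,4\}$, $J=\emptyset$ and $k_1\ge2$, and let $M$ have the eight rows

$$\pm(-1,1,1,1),\quad\pm(1,1,-1,-1),\quad\pm(1,-1,1,-1),\quad\pm(1,-1,-1,1).$$

The nonzero minors of orders 1, 2 and 3 of a $\pm1$ matrix have absolute values 1, 2 and 4, so $M$ is totally equimodular. For $d=(2,1,1,1)$, every entry of $|Md|$ is 1. For each $s=(0,\pm1,\pm1,\pm1)$, some entry of $Ms$ is 3. Hence $S(d)$ is empty.

### 5.5. Equality constraints

Writing $Ax=b$ as two systems of inequalities and applying Theorem 1 would let their right-hand sides vary independently. If the equations must remain equations, and the bounds vary too, the answer is different and can be stated in terms of determinants.

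Let $A$ be an integer matrix of full row rank with $n$ columns, and let $L=\{g\in\mathbb Z^n:Ag=0\}$. Let $\gamma_i$ be the greatest common divisor of the $i$-th coordinates of the vectors of $L$, with $\gamma_i=1$ if these all vanish. Put $\Gamma=\operatorname{diag}(\gamma_1,\dots,\gamma_n)$. For integer vectors $b$ and $k\ge0$, let

$$\mathcal X_{b,k}=\{x\in\mathbb Z^n:Ax=b,\ 0\le x\le k\}.$$

**Proposition 4.** *The following are equivalent, and can be decided from $A$ in polynomial time:*

*(i) $Opt_{max}=Opt_{adm}$ for every nonempty $\mathcal X_{b,k}$ and every RC mass function.*

*(ii) All nonzero maximal minors of $A\Gamma$ have the same absolute value.*

*Proof.* Put $L'=\Gamma^{-1}L=\{z\in\mathbb Z^n:A\Gamma z=0\}$. In this proof, boxes are bounded and have integer vertices.

If $x\in\mathcal X_{b,k}$, then $\mathcal X_{b,k}=x+\Gamma(L'\cap B)$ for a box $B$. Conversely, for a box $B=\{z:\alpha\le z\le\beta\}$, the set $\Gamma(L'\cap B)-\Gamma\alpha$ equals $\mathcal X_{b,k}$ with $b=-A\Gamma\alpha$ and $k=\Gamma(\beta-\alpha)$. Translations and positive diagonal scalings preserve conformality. By Proposition 2, statement (i) therefore says that every nonempty $L'\cap B$ is conformal.

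Multiply $A\Gamma$ by the inverse of one of its nonsingular maximal square submatrices, and call the result $A'$. Since $A'$ contains an identity matrix, (ii) holds exactly when $A'$ is totally unimodular. In that case $L'\cap B$ is a translate of the set of nonnegative integer solutions of a totally unimodular system. Corollary 2(b) gives (i).

Assume (i). Call $y\in L'\setminus\{0\}$ a *circuit* if its support is minimal under inclusion and its entries are coprime. We claim that all circuits have entries in $\{0,\pm1\}$.

Otherwise some circuit $y$ has $y_i\ge2$. Let $B_0$ be the smallest box containing $0$ and $y$. By the choice of $\gamma_i$, some $x\in L'$ has $x_i=1$. Choose such an $x$ at minimum $\ell_1$-distance from $B_0$, and let $B$ be the smallest box containing $B_0$ and $x$. The point $p=y/y_i$ lies in $B_0$ and in $\operatorname{conv}(L'\cap B)$, and $p_i=x_i$.

Suppose that some coordinate $x_j$ lies outside the $j$-th side of $B_0$. Then $p_j\ne x_j$. By conformality at $x$, there is $x'\in L'\cap B$ such that $x'-x$ conforms to $p-x$ and $x'_j\ne x_j$. In particular $x'_i=1$. Since $x'\in B$, no coordinate of $x'$ is farther from the corresponding side of $B_0$ than that of $x$, and coordinate $j$ is strictly closer. This contradicts the choice of $x$.

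Hence $x\in B_0$, and the support of $x$ is contained in that of $y$. The vector $y_ix-y\in L'$ has strictly smaller support than $y$, so it is zero. Then $y_i$ divides every entry of $y$, a contradiction. This proves the claim.

Consider two column bases of $A\Gamma$ that differ in one column. By Cramer's rule, the ratio of their determinants is, up to sign, the ratio of two nonzero entries of a circuit. It is therefore $\pm1$. Any two bases are joined by such exchanges, which proves (ii).

Finally, a lattice basis of $L$, and hence $\Gamma$, can be computed in polynomial time. Total unimodularity of $A'$ can also be tested in polynomial time [12, Chapters 5 and 20]. □

**Example 4.** For $A=(2,3,6)$, we have $\Gamma=\operatorname{diag}(3,2,1)$ and $A\Gamma=(6,6,6)$, so (i) holds. For $A=(1,1,2)$, the matrix $\Gamma$ is the identity and (i) fails.

### 5.6. Maximality criterion

When the criteria differ, maximality needs its own test. The standard splitting into positive and negative parts provides one.

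**Proposition 5.** *Under RC, a solution $x\in\mathcal X$ is maximal if and only if the problem*

$$\max\ \bar l^{\,T}v-\bar u^Tv'\quad\text{s.t. }y-x=v-v',\quad y\in\mathcal X,\quad v,v'\ge0\tag{5}$$

*has value zero. It is E-admissible if and only if the same holds with $\mathcal X$ replaced by $\operatorname{conv}\mathcal X$.*

*Proof.* Fix $y$ and put $d=y-x$. The feasible pairs are $v=\max(d,0)+t$ and $v'=\max(-d,0)+t$ with $t\ge0$. Their value is $\varphi(d)-(\bar u-\bar l)^Tt$, whose maximum is $\varphi(d)$. Since $y=x$ gives zero, the two statements follow from the definition of maximality and from Proposition 1. □

For Problem MIP, (5) is a mixed-integer program with no new integer variables. For 0-1 problems, one call to the deterministic problem suffices to check maximality [14, Proposition 12]. Unless P = NP, even polynomially many calls do not suffice once the value 2 is allowed.

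**Proposition 6.** *Consider integer programs with variables in $\{0,1,2\}$ whose linear relaxation is an explicitly given polytope with integer vertices. For these programs and rational RC data, solving the deterministic problem and checking E-admissibility take polynomial time. Checking maximality is coNP-hard, even with one focal set and one uncertain coefficient.*

*Proof.* The relaxation equals $\operatorname{conv}\mathcal X$. So the first two tasks reduce to linear programming, the second by Proposition 5.

It is coNP-hard to decide whether a given stable set $U$ of a graph $G=(V,E)$ has maximum size. Indeed, add to any graph $h-1$ pairwise nonadjacent vertices, each joined to all the old vertices. They form a maximum stable set exactly when the old graph has no stable set of size $h$.

Given $G$ and $U$, consider the polytope

$$R=\{(y,t)\in\mathbb R^V\times[0,2]:\ 0\le y_v\le t\ \ (v\in V),\quad y_u+y_v\le t\ \ (uv\in E)\}.$$

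It is a pyramid with apex $0$. Its base, at $t=2$, is twice the polytope with half-integer vertices recalled in Section 2. Hence $R$ has integer vertices.

Let $\mathcal X$ be the set of integer points of $R$. Take a single focal set in which every $y_v$ has coefficient 1 and the coefficient of $t$ ranges over $[-2|V|,2|V|]$. Let $x=(\mathbf 1_U,1)$, where $\mathbf 1_U$ is the incidence vector of $U$. Then

$$\varphi\big((y,t)-x\big)=\sum_{v\in V}y_v-|U|-2|V|\,|t-1|.$$

For $t\in\{0,2\}$ this is nonpositive, because $\sum_vy_v\le2|V|$. For $t=1$, the feasible vectors $y$ are the incidence vectors of the stable sets of $G$. Thus $x\in Opt_{max}$ if and only if $U$ has maximum size. □

## 6. Conclusion

Under assumption RC, we have determined the feasible sets on which maximality, E-admissibility and possible optimality agree for all mass functions. For a mixed-integer program, the condition is that feasible directions decompose without cancellation of signs. Requiring this for every right-hand side forces the integer and continuous variables to separate and the integer part to be integrally convex. A finite signing condition on the matrix decides the latter property, and it holds trivially for 0-1 problems.

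Two questions remain. The direct test of the signing condition takes exponential time, and we do not know whether a polynomial test exists, as it does in Proposition 4. Also, our necessity results allow every coefficient to be uncertain and of either sign. It would be useful to classify the matrices when only prescribed coefficients are uncertain, or when their signs are known.
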